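# Exact Calculation of Traces and Determinants for Banded and Planar Integer Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $B$ and $C$ be $n\times n$ matrices of $L$-bit integers whose graph is supplied with a balanced recursive dissection by separators of size $k$. A Monte Carlo procedure is given which calculates $\det B$ and, for nonsingular $B$, $Tr(B^{-1}C)$ exactly. Apart from logarithmic factors it takes order $k^{\omega-1}nL$ bit operations, where $\omega$ is the exponent of matrix multiplication. This is smaller by a factor $k$ than the cost of exact nested dissection. No symmetry, definiteness or bound on the condition number is assumed. For planar matrices with bounded elements the cost is $O(n^{1.69})$, in place of $O(n^{2.19})$. Applications include exact generalized cross validation for sparse smoothers with integer data, and subquadratic counting of the spanning trees and perfect matchings of a planar graph.

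*Subject Classifications:* AMS(MOS): 65F, 65D, 68W; CR: G.1.3, F.2.1.

## 1. Introduction

Since the work of Hutchinson and de Hoog [11], choosing a smoothing spline by generalized cross validation (GCV) [5] has been little harder than fitting it. Using a recurrence for selected elements of an inverse (see [9]), they obtained the trace and the diagonal of the influence matrix in order $m^2n$ arithmetic operations, where $2m+1$ is the bandwidth. They also observed that ill-conditioning can spoil the result, and left the search for more accurate methods open. The strongest form of that question is whether their operation count can survive when no error is permitted and every bit operation is counted.

At first sight it cannot. For integer data of $L$ bits the exact trace is a fraction of order $nL$ digits. Elimination with separators of size $k$ passes through $k\times k$ Schur complements, all of whose elements may be that long. Nested dissection [17] in exact arithmetic therefore takes order $k^{\omega}nL$ bit operations, where logarithmic factors are ignored throughout this section. For a planar graph $k$ is of order $n^{1/2}$, and the cost is $n^{1+\omega/2}L$. This is the best bound known to us for planar determinants; see Yuster [23], and Alon and Yuster [2] for the removal of definiteness. Merely writing down the last Schur complement takes order $n^2L$ bits.

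Other approaches also cost at least this much. With $p$-adic lifting [7], a planar system is solved in order $n^2L$ bit operations. Floating point methods need a precision proportional to the logarithm of the condition number [6], which can be of order $nL$, and the same logarithm enters the recent bound of Kelner [15] for general sparse systems. For dense matrices, Storjohann [20] showed that the determinant and the solution of one system cost only order $n^\omega L$ bit operations, but that bound does not benefit from sparsity.

In this article we calculate the determinant and the trace exactly in order $k^{\omega-1}nL$ bit operations, by a randomized procedure with arbitrarily small probability of error. For a band matrix and ordinary matrix multiplication the bound is $m^2nL$. Thus the count of [11] holds per bit of the matrix elements, with no rounding error. For planar matrices the bound is $n^{(\omega+1)/2}L$, which appears to be the first below $n^2L$. With $L+b$ in place of $L$, the same cost gives the solution of a linear system to normwise relative error $2^{-b}$, and the diagonal of an influence matrix to absolute error $2^{-b}$, however ill-conditioned the equations are.

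The method depends on the following fact. If $W$ is any rational matrix and $R$ is a random matrix of short integers, then $(W+R)^{-1}$ is, with high probability, an integer matrix plus a matrix of logarithmic rank. This allows a Schur complement to be stored in about $1/k$ of the usual space, and to be manipulated without being written out.

Several ingredients have antecedents. The use of random feedback to make a linear system cyclic comes from control theory [4]. The counting of primes in Lemma 3.1 follows the analysis of random integer matrices by Eberly, Giesbrecht and Villard [8], and part (a) of that lemma is a discrete form of an estimate of Sankar, Spielman and Teng [19]. Outer product formulae for the fractional part of an inverse, and the exchange of long elements for additional rows, are used by Storjohann [21] and by Birmpilis, Labahn and Storjohann [3]. The artificial boundary conditions of Sect. 4 resemble the impedance conditions of [10], and recurrence (5.2) is a telescoping representation of the kind used in [16]. The new steps are the compression theorem of Sect. 3 and its use within nested dissection.

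## 2. Mathematical Preliminaries

### Dissections

The *graph* of $B$ and $C$ joins two distinct indices $i,j$ whenever either matrix has a nonzero element in position $(i,j)$ or $(j,i)$. Further edges may be added at will. A *dissection of width* $k\le n$ is a rooted tree, with at most two children per node, together with a partition of the indices into sets $S_v$, one for each node, such that

- $|S_v|\le k$, the depth is $O(\log n)$, and there are $O((n/k)\log n)$ nodes;
- an edge joins $S_u$ to $S_v$ only if $u=v$ or one of $u,v$ is an ancestor of the other.

Such a tree is obtained by repeatedly removing balanced separators until at most $k$ indices remain in each part. For a $(2m+1)$-banded matrix one may take $k=m$. For a planar graph a dissection with $k=O(n^{1/2})$ is found in $O(n\log n)$ steps [18]. A tree decomposition of width $t$ gives $k=O(t)$.

Let $I_v$ be the union of the sets $S_u$ in the subtree rooted at $v$, and let $\partial v$ consist of the indices outside $I_v$ which are adjacent to it. Put
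$$\bar I_v=I_v\cup\partial v,\qquad \bar S_v=S_v\cup\partial v .$$
If $c$ is a child of $v$ then $\partial c\subseteq\bar S_v$. The two ends of any edge lie in a common $\bar S_v$. Moreover
$$\bar k:=\max_v|\bar S_v|=O(k\log n),\qquad \sum_v(|I_v|+k)=O(n\log n).\tag{2.1}$$

### Costs and probabilities

We fix $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ ring operations. The value $2.372$ is admissible [1]. An integer matrix has *length* $\beta\ge1$ if its elements have modulus at most $2^\beta$.

Throughout, $\lambda$ is an integer such that all dimensions and lengths which occur are at most $2^\lambda$, and $\tilde O$ suppresses a fixed power of $\lambda$. A *random matrix* has independent elements, uniformly distributed on $\{1,\dots,\tau\}$, where $\tau=2^{2\lambda+3}$. Since $\tau$ is even, such an element lies in a given residue class modulo any prime with probability at most $1/2$.

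An event is *negligible* if its probability is $O(2^{-\lambda})$. Each procedure below is correct outside a collection of negligible events, whose number is polynomial in the dimension, and is stopped if it exceeds its time bound. In Theorems 4.1 and 5.1, a probability of error at most $\delta$ is therefore obtained with $\lambda=O(\log(nLb/\delta))$. Here $b=1$ if no accuracy is prescribed.

We use the following result.

**Theorem 2.1** (Storjohann [20]). *Let $A$ be a nonsingular integer matrix of order $\nu$ and let $y$ be an integer vector, both of length $\beta$. Then $\det A$ and $A^{-1}y$ can be calculated exactly by Las Vegas algorithms in an expected $\tilde O(\nu^\omega\beta)$ bit operations.*

We also use two standard facts. The rank and a maximal nonsingular submatrix of a matrix of order $\nu$ over a field can be found in $O(\nu^\omega)$ operations [12]. A consistent system of order $r$ over $\mathbb Z/s\mathbb Z$ can be solved with a number of arithmetic and gcd operations, on integers of length $O(\log s)$, which is polynomial in $r$ [22].

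### Realizations and height

A *realization* of a rational matrix $W$ is an expression
$$W=PA^{-1}Q\tag{2.2}$$
with integer matrices $P,A,Q$. Its *order* is the order of $A$, and its *length* is the greatest of the lengths of $P,A,Q$.

Realizations of sums, transposes, submatrices and block matrices are obtained by copying. The same is true of products and inverses, since
$$W_1W_2=\begin{bmatrix}P_1&0&0\end{bmatrix}\begin{bmatrix}A_1&-Q_1&0\\0&I&-P_2\\0&0&A_2\end{bmatrix}^{-1}\begin{bmatrix}0\\0\\Q_2\end{bmatrix},\qquad W^{-1}=\begin{bmatrix}0&-I\end{bmatrix}\begin{bmatrix}A&Q\\P&0\end{bmatrix}^{-1}\begin{bmatrix}0\\I\end{bmatrix}.$$
We call these the *elementary operations*. They preserve the length but increase the order. For a square matrix $W$ of order $j$ we also have
$$\det A\,\det W=(-1)^j\det\begin{bmatrix}A&Q\\P&0\end{bmatrix}.\tag{2.3}$$
Thus Theorem 2.1 gives $\det W$, singularity being detected modulo a random prime of $O(\lambda)$ bits. It also gives $Wy$ for a short integer vector $y$, on solving the system $Au=Qy$, $w-Pu=0$.

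We say that $W$ has *height at most* $N$ if there is a positive integer $d$ such that $d\mu$ is an integer of modulus at most $2^N$ for every minor $\mu$ of $W$, including the empty minor $1$. This property passes to submatrices and is unaffected by padding with zeros. Applying (2.3) to submatrices shows that a $k\times k$ matrix with a realization of order $\nu$ and length $\beta$ has height at most
$$(\nu+k)\bigl(\beta+\log_2(\nu+k)\bigr).\tag{2.4}$$

## 3. Compression of Rational Matrices

We now prove a converse to (2.4): a matrix of order $k$ and height $N$ has a realization of order about $k$ and length about $N/k$, and this realization can be found quickly. For a rational $k\times k$ matrix $T$, define the finite abelian group
$$\mathcal G(T)=(T\mathbb Z^k+\mathbb Z^k)/\mathbb Z^k .$$
The Smith normal form shows that $\mathcal G(T)$ and $\mathcal G(T^T)$ are isomorphic.

**Lemma 3.1.** *Let $W$ be a real $k\times k$ matrix and let $R$ be a random matrix of the same order. Outside a negligible event the following hold.*

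(a) *$T=(W+R)^{-1}$ exists and its elements have modulus at most $1/4$.*

(b) *Suppose that $W$ is rational, of height at most $N$, and put*
$$N'=N+k\log_2(4k\tau),\qquad e=\lceil\log_2(kN')\rceil+2\lambda .$$
*Then $|\mathcal G(T)|\le2^{N'}$, and $\mathcal G(T)/p\,\mathcal G(T)$ has dimension at most $e$ for every prime $p$.*

*Proof.* (a) For each $i$ choose a vector $z$ with $\|z\|_\infty=1$ which is orthogonal to the rows of $W+R$ other than the $i$th, and which depends only on those rows. Let $|z_j|=1$. As $R_{ij}$ varies, the product $t$ of the $i$th row with $z$ takes $\tau$ values with unit spacing. Hence $|t|<4$ with probability at most $8/\tau$. Except with probability $8k/\tau$, we have $|t|\ge4$ for every $i$. Then $z/t$ is the $i$th column of the inverse.

(b) Let the columns of $\Lambda$ be a basis of the lattice $\{x\in\mathbb Z^k:Wx\in\mathbb Z^k\}$. This basis is used only in the proof. The integer matrix
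$$\begin{bmatrix}\Lambda\\W\Lambda\end{bmatrix}\tag{3.1}$$
has rank $k$ modulo every prime $p$. Indeed, if it annihilates an integer vector $c$ modulo $p$, then $\Lambda c/p$ belongs to the lattice, so that $p$ divides $c$.

The maximal minors of (3.1) are therefore coprime. They are the numbers $\pm\mu\det\Lambda$, where $\mu$ runs over the minors of $W$. It follows that $\det\Lambda$ divides the integer $d$ in the definition of height, and so $|\mu\det\Lambda|\le2^N$. A minor $\mu'$ of $W+R$ is a signed sum of at most $4^k$ products of a minor of $W$ and a minor of $R$. Hence
$$|\mu'\det\Lambda|\le2^{N'}.\tag{3.2}$$

Put $F=(W+R)\Lambda$, an integer matrix. When $F$ is nonsingular we have $T=\Lambda F^{-1}$, so multiplication by $T$ maps $\mathbb Z^k/F\mathbb Z^k$ onto $\mathcal G(T)$. With (3.2), this bounds the order of the group. It remains to show that the nullity of $F$ modulo every prime is at most $e$.

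Expose the rows of $R$ in turn, and let $i-e_i(p)$ be the rank modulo $p$ of the first $i$ rows of $F$. Suppose that $F$ is nonsingular and has nullity greater than $e$ modulo some $p$. Then for some $i<k$ its first $i$ rows are independent over $\mathbb Q$, and
$$e_i(p)=e,\qquad e_{i+1}(p)=e+1.\tag{3.3}$$
Fix $i$ and condition on these rows. They can be completed by rows of $\Lambda$ to a nonsingular integer matrix, whose determinant is bounded by (3.2). Every prime with $e_i(p)=e$ divides this determinant, so at most $N'$ primes need be considered.

For such a prime, let $\mathcal K$ be the null space modulo $p$ of the first $i$ rows of $F$. Its dimension is $k-i+e$. If $c\in\mathcal K$ and $\Lambda c=0$, then $(W\Lambda)c=Fc$ has its first $i$ elements zero. Since (3.1) has full rank, the other $k-i$ elements determine $c$. Therefore
$$\dim(\mathcal K\cap\ker\Lambda)\le k-i,\qquad \dim\Lambda\mathcal K\ge e .$$
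For (3.3) to hold, the next row of $F$ must annihilate $\mathcal K$. This prescribes the values of the next row of $R$ on $\Lambda\mathcal K$, which imposes at least $e$ independent affine conditions modulo $p$. After all but $e$ suitable elements of that row are fixed, each of these $e$ elements is confined to one residue class. The probability is thus at most $2^{-e}$. Summing over $i$ and $p$ gives $kN'2^{-e}$, which is negligible. $\square$

**Theorem 3.2.** *Let $W$ be a rational $k\times k$ matrix, given by a realization of length $\beta$ and order at most $\nu$, where $\nu\ge k$. Let a bound $N\ge k$ for its height be given. Then a realization of $W$ of order $O(k\lambda^2)$ and length $O(N/k+\lambda)$ can be found in $\tilde O(\nu^\omega\beta+k^{\omega-1}N)$ bit operations.*

*Proof.* Choose $R$, and let $T$, $N'$ and $e=O(\lambda)$ be as in Lemma 3.1. Elementary operations give a realization of $T$ of order $O(\nu)$. Since $W=T^{-1}-R$, it is sufficient to find a realization of $T$ of the stated size. We write $\equiv$ for equality up to an integer matrix.

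*A factorization of low rank.* Let $r=e^2$, and let $\Omega,\Psi$ be random $k\times r$ matrices. Calculate $T\Omega$ and $\Psi^TT$ exactly by $2r$ applications of Theorem 2.1.

Consider a prime $p$ dividing $|\mathcal G(T)|$. As long as the columns of $T\Omega$ already drawn do not span $\mathcal G(T)/p\,\mathcal G(T)$, some column of $T$ lies outside their span. The next column of $T\Omega$ then enlarges the span with probability at least $1/2$. Dividing the columns into $e$ groups of $e$, we see that they fail to span with probability at most $e2^{-e}$. There are at most $N'$ such primes. Outside a negligible event, the columns of $T\Omega$ therefore generate $\mathcal G(T)$, and likewise those of $T^T\Psi$ generate $\mathcal G(T^T)$. Hence there are integer matrices $Y_0,Y_1$ with
$$T\equiv T\Omega Y_0,\qquad T\equiv Y_1\Psi^TT .$$
In particular, the least common denominator $s\le2^{N'}$ of $T\Omega$ is a common denominator of $T$.

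The congruence
$$(\Psi^TT\Omega)V\equiv\Psi^TT\tag{3.4}$$
has the integer solution $Y_0$. Every integer solution $V$ satisfies
$$T\Omega V\equiv Y_1\Psi^TT\Omega V\equiv Y_1\Psi^TT\equiv T .$$
After multiplication by $s$, (3.4) is a system of order $r$ modulo $s$ with $k$ right-hand sides, and it is solved in $\tilde O(kN)$ bit operations. Put $U=sT\Omega$, and reduce the elements of $U$ and $V$ modulo $s$ to the interval $[0,s)$. Then
$$T\equiv UV/s.\tag{3.5}$$

*Shortening the elements.* Let $\gamma=\lfloor N'/k\rfloor+1$ and $\xi=2^\gamma$, so that $s<\xi^k$. Write the expansions in radix $\xi$
$$U=\sum_{a=0}^{k-1}\xi^aU_a,\qquad s=\sum_{a=0}^{k-1}\xi^as_a ,$$
and let $\Phi_a$ be the matrix of fractional parts of the elements of $\xi^aV/s$. Define $\Delta_0,\dots,\Delta_{k-1}$ by
$$\xi\Phi_a-\Phi_{a+1}=\Delta_a\quad(0\le a\le k-2),\qquad\sum_{a=0}^{k-1}s_a\Phi_a=\Delta_{k-1}.\tag{3.6}$$
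The first $k-1$ of these consist of digits of $V/s$. The last is congruent to $sV/s$. Thus all are integer matrices with elements in $[0,k\xi)$.

Regard (3.6) as a system of order $kr$ for the stacked matrices $\Phi_a$. It is nonsingular, since the homogeneous equations give $\Phi_a=\xi^a\Phi_0$ and then $s\Phi_0=0$. By (3.5),
$$T=Z+\sum_{a=0}^{k-1}U_a\Phi_a\tag{3.7}$$
for an integer matrix $Z$. By Lemma 3.1(a), $-Z$ is obtained by rounding the elements of the sum to the nearest integers. Its elements therefore have modulus at most $kr\xi+1$. Equations (3.6) and (3.7) constitute a realization of $T$ of order $kr+k$ and length $\gamma+O(\lambda)$.

To calculate it, expand the $kr$ elements of $V/s$ to $(k+1)\gamma+O(\lambda)$ binary places, at a cost of $\tilde O(kN)$. Each $\Phi_a$ can then be read off to $\gamma+O(\lambda)$ places. This suffices to find the sums in (3.6) and (3.7) with error less than $1/4$, and hence to find $\Delta_{k-1}$ and $Z$ exactly. The sums require $O(r)$ products of matrices of order $k$ and length $\gamma+O(\lambda)$, at a cost of $\tilde O(k^\omega\gamma)=\tilde O(k^{\omega-1}N)$. $\square$

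The size of the new realization depends on the height of $W$, and not on the size of the old realization. The theorem may therefore be applied repeatedly without any accumulation of logarithmic factors.

For $N\ge k$, we say that a matrix is *held at size* $(k,N)$ if we have a realization of it in which all dimensions are $\tilde O(k)$ and the length is $\tilde O(N/k)$. A bounded number of elementary operations preserves this property. By (2.4), such a matrix has height $\tilde O(N)$.

**Corollary 3.3.** *Let $W$ be held at size $(k,N)$.*

(a) *If $W$ is square, its determinant, diagonal and trace can be calculated exactly in $\tilde O(k^{\omega-1}N)$ bit operations.*

(b) *At the same cost, the Moore–Penrose inverse $W^+$ can be held at size $(k,N)$.*

(c) *If the elements of $W$ have modulus at most $2^t$, where $t$ is a given positive integer, they can all be calculated with error at most $2^{-t}$ in $\tilde O(k^{\omega-1}N+k^\omega t)$ bit operations.*

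*Proof.* (a) The determinant is given by (2.3) and Theorem 2.1. For the diagonal, pad $W$ so that its order $k_0$ is a power of two. Apply Theorem 3.2 to its two diagonal blocks of order $k_0/2$, then to their diagonal blocks, and so on. One bound $\tilde O(N)$ serves for the height of every block. The work at depth $j$ is therefore
$$\tilde O\bigl(2^j(k_0/2^j)^{\omega-1}N\bigr)=\tilde O(k^{\omega-1}N).$$
The blocks of order one are evaluated by Theorem 2.1. They have a common denominator of length $\tilde O(N)$, and so can be summed in $\tilde O(kN)$ bit operations.

(b) Reduce the realization modulo a random prime of $O(\lambda)$ bits, and find a maximal nonsingular submatrix of $W$. Outside a negligible event it is also maximal over $\mathbb Q$. If $W_1$ and $W_2$ consist of the corresponding columns and rows of $W$, then
$$W^+=W_2^T(W_1^TWW_2^T)^{-1}W_1^T .$$

(c) The matrix $2^{-t}W$, padded to be square, is held at size $(k,N+kt)$. Apply the construction of Theorem 3.2 to it. By taking more digits in (3.7), we obtain $T$ to $2t+O(\lambda^2)$ places within the stated cost. Both $T$ and $T^{-1}=2^{-t}W+R$ have norm $2^{O(\lambda)}$. Newton's iteration for the inverse, started from a suitable multiple of $T^T$, therefore attains $2t+1$ places in $O(\lambda)$ steps. Each step magnifies earlier errors by at most $2^{O(\lambda)}$, so this precision is sufficient. $\square$

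## 4. The Main Result

**Theorem 4.1.** *Let $B$ and $C$ be $n\times n$ integer matrices of length $L$, given with a dissection of width $k$, and let $y,z$ be integer vectors of length $L$. There is a Monte Carlo procedure which calculates $\det B$ and, if $B$ is nonsingular, the rational numbers*
$$Tr(B^{-1}C),\qquad z^TB^{-1}y,\qquad z^TB^{-1}CB^{-1}y$$
*exactly, in $\tilde O(k^{\omega-1}nL)$ bit operations.*

*Proof.* We write $B[I,J]$ for the submatrix with rows $I$ and columns $J$. For each node $v$, let $M_v$ be obtained from $B[\bar I_v,\bar I_v]$ by replacing the block on $\partial v\times\partial v$ with a random matrix $R_v$. At the root, $M_v=B$.

Suppose that $B$ is nonsingular, and let $O$ be the complement of $\bar I_v$. Add to $B[O,O]$ a multiple of the identity, chosen so that both this block and the whole matrix are nonsingular. No edge joins $I_v$ to $O$, so elimination of $O$ leaves $M_v$ with some particular real matrix in place of $R_v$. Thus $\det M_v$ is a nonzero polynomial, of degree at most $\bar k$, in the elements of $R_v$. It vanishes with probability at most $\bar k/\tau$. We may therefore report $\det B=0$ as soon as a singular $M_v$ is met.

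Let $E_v$ be the matrix which extends a vector on $\partial v$ by zero to $\bar I_v$, and put
$$T_v=E_v^TM_v^{-1}E_v,\qquad N_v=(|I_v|+k)L.\tag{4.1}$$
A prime will denote differentiation at $\varepsilon=0$ when $B$ is replaced by $B+\varepsilon C$, the matrices $R_v$ being fixed. Then $T_v'=-E_v^TM_v^{-1}M_v'M_v^{-1}E_v$. Applying (2.4) to these expressions gives explicit bounds $\tilde O(N_v)$ for the heights of $T_v$ and $T_v'$.

We next relate a node to its children, which we label $1$ and $2$. Blocks belonging to absent children are omitted. Let $P_c$ extend vectors by zero from $\partial c$ to $\bar S_v$, and define
$$F_v=\begin{bmatrix}M_v[\bar S_v,\bar S_v]-\sum_cP_cR_cP_c^T&P_1&P_2\\P_1^T&-T_1&0\\P_2^T&0&-T_2\end{bmatrix}.\tag{4.2}$$
We claim that, whenever $M_1$ and $M_2$ are nonsingular,
$$\det M_v=(-1)^{|\partial1|+|\partial2|}\det M_1\,\det M_2\,\det F_v.\tag{4.3}$$
If the matrices $B[I_c,I_c]$ are nonsingular, then
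$$T_c^{-1}=R_c-B[\partial c,I_c]\,B[I_c,I_c]^{-1}B[I_c,\partial c],\qquad\det B[I_c,I_c]=\det M_c\,\det T_c .$$
Eliminating the last two blocks of $F_v$ then gives the same Schur complement as eliminating $I_1$ and $I_2$ from $M_v$, which proves (4.3). The general case follows by continuity.

Now let $M_vx=f_0+f_1+f_2$, where $f_0$ is supported on $\bar S_v$ and $f_c$ on $\bar I_c$. The rows of $M_c$ and $M_v$ indexed by $I_c$ agree, so there are vectors $g_c$ with
$$x[\bar I_c]=M_c^{-1}(f_c+E_cg_c).\tag{4.4}$$
Explicitly, $g_c=B[\partial c,I_c]\,x[I_c]+R_c\,x[\partial c]-f_c[\partial c]$. Substitute this in the equations indexed by $\bar S_v$, and multiply (4.4) by $E_c^T$. We obtain
$$F_v\begin{bmatrix}x[\bar S_v]\\g_1\\g_2\end{bmatrix}=\begin{bmatrix}f_0\\E_1^TM_1^{-1}f_1\\E_2^TM_2^{-1}f_2\end{bmatrix}.\tag{4.5}$$
Taking $f_1=f_2=0$, and regarding $\partial v$ as part of the first block, we find
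$$T_v=F_v^{-1}[\partial v,\partial v],\qquad T_v'=-(F_v^{-1}F_v'F_v^{-1})[\partial v,\partial v],\tag{4.6}$$
where $F_v'=\operatorname{diag}(M_v'[\bar S_v,\bar S_v],-T_1',-T_2')$. Finally, logarithmic differentiation of (4.3) shows that $t_v=Tr(M_v^{-1}M_v')$ satisfies
$$t_v=t_1+t_2+Tr(F_v^{-1}F_v').\tag{4.7}$$

The procedure visits the nodes from the leaves to the root, and at each node performs the following steps.

(i) Assemble realizations of $F_v$ and $F_v'$ from those of $T_c$ and $T_c'$.

(ii) Calculate $\det F_v$, and then $\det M_v$ from (4.3). Stop if it is zero.

(iii) Calculate $Tr(F_v^{-1}F_v')$ by Corollary 3.3(a), and then $t_v$ from (4.7).

(iv) Form realizations of $T_v$ and $T_v'$ from (4.6), and pad these matrices to order $\bar k$.

(v) Compress both by Theorem 3.2, using the height bounds obtained from (4.1).

After step (v), $T_v$ and $T_v'$ are held at size $(k,N_v)$, with logarithmic factors which do not depend on the depth of $v$. Since $N_c\le N_v$ and $L\le N_v/k$, all matrices in steps (i)–(iv) are held at that size too. In lowest terms, the numbers $\det M_v$ and $t_v$ have length $\tilde O(N_v)$. The work at $v$ is thus $\tilde O(k^{\omega-1}N_v)$, and by (2.1) the total is $\tilde O(k^{\omega-1}nL)$. At the root we obtain $\det B$ and $Tr(B^{-1}C)$.

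For the last two quantities, put $q(\varepsilon)=z^T(B+\varepsilon C)^{-1}y$ and use
$$\det\begin{bmatrix}B+\varepsilon C&y\\z^T&\theta\end{bmatrix}=\det(B+\varepsilon C)\,\bigl(\theta-q(\varepsilon)\bigr).$$
Placing the new index at the root gives a dissection of width $k+1$. The determinant with $\theta=0$ gives $q(0)$. Choose $\theta\in\{0,1\}$ different from $q(0)$. The trace for the bordered matrices is then
$$Tr(B^{-1}C)+\frac{z^TB^{-1}CB^{-1}y}{\theta-q(0)},$$
from which the remaining quantity follows. $\square$

## 5. Selected Elements of the Inverse

The exact diagonal of $B^{-1}$, like the exact solution of $Bx=y$, can occupy order $n^2L$ bits. To remain within the cost of Theorem 4.1 we must therefore approximate. In the following theorem only the required part of the inverse has to be bounded. The rest may be exponentially large.

**Theorem 5.1.** *Let $B$ and $y$ be as in Theorem 4.1, with $B$ nonsingular. Let $J$ be any set of indices and let $b\ge1$ be an integer. Each of the following can be done by a Monte Carlo procedure in $\tilde O(k^{\omega-1}n(L+b))$ bit operations.*

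(a) *If the elements of $B^{-1}[J,J]$ have modulus at most $2^b$, calculate with error at most $2^{-b}$ all those which lie on the diagonal or on an edge of the graph.*

(b) *For $x=B^{-1}y$, calculate every element of $x[J]$ in floating point form, with error at most $2^{-b}\|x[J]\|_\infty$.*

*Proof.* Working upwards, define integer matrices $\hat\Omega_v$ and $\Omega_v$ whose rows are supported on $J\cap\bar I_v$. The rows of $\hat\Omega_v$ are the unit vectors for the indices in $J\cap\bar S_v$, followed by the rows of $\Omega_c$ for the children $c$. We put $\Omega_v=\Theta_v\hat\Omega_v$, where $\Theta_v$ is a new random matrix with $\bar k$ rows. As the depth is $O(\lambda)$, these matrices have length $O(\lambda^2)$. They are not formed explicitly. Put
$$K_v=\hat\Omega_vM_v^{-1}\hat\Omega_v^T,\qquad Y_v=\hat\Omega_vM_v^{-1}E_v,\qquad Z_v=E_v^TM_v^{-1}\hat\Omega_v^T .$$

In the procedure of Sect. 4, carry in place of $T_v$ the larger matrix
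$$\begin{bmatrix}\Omega_v\\E_v^T\end{bmatrix}M_v^{-1}\begin{bmatrix}\Omega_v^T&E_v\end{bmatrix},$$
whose height is still $\tilde O(N_v)$ by (2.4). Let $f_0$ in (4.4) and (4.5) run over unit vectors, and $f_c$ over the columns of $\Omega_c^T$. These equations then express this matrix, and also $K_v,Y_v,Z_v$, by a bounded number of elementary operations on the corresponding matrices of the children and on short integer matrices. All of them are therefore held at size $(k,N_v)$, at the same total cost as before.

We claim that, outside a negligible event,
$$\|w\|_\infty\le\bar k^2\|\Theta_vw\|_\infty\tag{5.1}$$
for all $w$ in the range of $Y_v$, and for all $w$ in the range of $Z_v^T$. Either range has some dimension $\rho\le\bar k$ and is independent of $\Theta_v$. Choose the $\rho$ coordinates on which a basis has the minor of greatest modulus. By Cramer's rule, after reordering, the range consists of the vectors $(w_1,Hw_1)$, where $H$ has elements of modulus at most one. The first $\rho$ rows of $\Theta_v$ map such a vector to $(\Theta^{(1)}+\Theta^{(2)}H)w_1$, where $\Theta^{(1)}$ is square and independent of $\Theta^{(2)}$. Lemma 3.1(a) now gives (5.1).

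Define
$$U_v=Y_v(\Theta_vY_v)^+,\qquad V_v=(Z_v\Theta_v^T)^+Z_v,\qquad D_v=K_v-U_v\Theta_vK_v\Theta_v^TV_v .$$
By Corollary 3.3(b), these are held at size $(k,N_v)$. By (5.1), $U_v$ and $V_v$ have norm $2^{O(\lambda)}$, and
$$U_v\Theta_vY_v=Y_v,\qquad Z_v\Theta_v^TV_v=Z_v .$$

(a) Let $G_v=\hat\Omega_vB^{-1}\hat\Omega_v^T$. Its leading block is the submatrix of $B^{-1}$ on $J\cap\bar S_v$, so the matrices $G_v$ contain all the required elements.

The rows and columns of $M_v$ indexed by $I_v$ agree with those of $B$. Consequently $M_v(B^{-1}[\bar I_v,\bar I_v]-M_v^{-1})M_v$ vanishes in these rows and columns, and has the form $E_v\Xi E_v^T$. Hence
$$G_v-K_v=Y_v\Xi Z_v=U_v\Theta_v(G_v-K_v)\Theta_v^TV_v ,$$
that is,
$$G_v=D_v+U_v\,(\Omega_vB^{-1}\Omega_v^T)\,V_v.\tag{5.2}$$
The matrix in parentheses is a diagonal block of the matrix $G$ of the parent of $v$. At the root, $G_v=K_v=D_v$. Thus (5.2) determines every $G_v$ from the root downwards.

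The elements of $G_v$ and of $\Omega_vB^{-1}\Omega_v^T$ involve only $B^{-1}[J,J]$, and so have modulus at most $2^{b+O(\lambda^2)}$. By (5.2), the same is true of $D_v$, however large $K_v$ may be. Use Corollary 3.3(c) to evaluate $D_v,U_v,V_v$ to $2b+O(\lambda^2)$ places, and run (5.2) at this precision. Each level magnifies earlier errors by at most $2^{O(\lambda)}$, and there are $O(\lambda)$ levels, so the final error is at most $2^{-b}$. The work at $v$ is $\tilde O(k^{\omega-1}N_v+k^\omega b)$, and summation gives the stated bound.

(b) Apply the construction, with the same set $J$, to
$$\begin{bmatrix}B&-y\\0&1\end{bmatrix},$$
placing the new index at the root. The last column of the inverse is $\hat x=(x^T,1)^T$. For each node $v$ other than the root, $M_v\hat x[\bar I_v]$ vanishes on $I_v$. Hence $\hat\Omega_v\hat x$ lies in the range of $Y_v$, and
$$\hat\Omega_v\hat x=U_v(\Omega_v\hat x).\tag{5.3}$$
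Here $\Omega_v\hat x$ is part of the vector $\hat\Omega\hat x$ of the parent.

At the root, $\hat\Omega\hat x$ is calculated exactly from (4.4), (4.5) and Theorem 2.1. Its elements have modulus at most $2^{O(\lambda^2)}\|x[J]\|_\infty$. If it is zero, then $x[J]=0$ by (5.3). Otherwise scale it by a power of two to have norm near one, and run (5.3) with $b+O(\lambda^2)$ places. The error estimate and the operation count are as in (a). $\square$

## 6. Applications

Consider the penalized least squares problem of minimizing
$$(y-Xa)^TD(y-Xa)+a^THa,$$
with $n_0$ observations. Here $D$ is a positive diagonal matrix of weights, $H$ is symmetric positive semidefinite and includes the smoothing parameter, and $X^TDX+H$ is nonsingular. The influence matrix, the residual and the cross validation function are
$$A=X(X^TDX+H)^{-1}X^TD,\qquad u=(I-A)y,\qquad GCV=\frac{n_0\,u^TDu}{[Tr(I-A)]^2}.$$

**Corollary 6.1.** *Let $X,D,H,y$ have integer elements of length $L$, and suppose that*
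$$B=\begin{bmatrix}I&X\\X^TD&-H\end{bmatrix}$$
*has order $n$ and is given with a dissection of width $k$. Then $Tr(I-A)$, $u^TDu$ and, when it is defined, $GCV$ can be calculated exactly by a Monte Carlo procedure in $\tilde O(k^{\omega-1}nL)$ bit operations. In $\tilde O(k^{\omega-1}n(L+b))$ bit operations one also obtains the diagonal of $A$ with error at most $2^{-b}$, and the elements of $u$ with error at most $2^{-b}\|u\|_\infty$.*

*Proof.* The leading block of $B^{-1}$ is $I-A$. With $C=\operatorname{diag}(I,0)$ we therefore have $Tr(I-A)=Tr(B^{-1}C)$. Since $DA$ is symmetric,
$$u^TDu=y^TD(I-A)^2y=\begin{bmatrix}Dy\\0\end{bmatrix}^TB^{-1}CB^{-1}\begin{bmatrix}y\\0\end{bmatrix},$$
and Theorem 4.1 applies. The matrix $D^{1/2}(I-A)D^{-1/2}$ is symmetric with eigenvalues in $[0,1]$, so the elements of $I-A$ have modulus at most $2^L$. The remaining statements follow from Theorem 5.1, with $J$ the first block of indices and $b+L$ in place of $b$. $\square$

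For a bivariate tensor product spline of fixed degree, with a local penalty, on a square grid of knots, one has $k=O(n^{1/2})$ wherever the observations lie. Indeed, strips of a fixed number of rows of coefficients form a tree decomposition, and the coefficients which affect any one observation lie in a single strip.

For the polynomial smoothing spline of [11], the required trace already has the form $Tr(B^{-1}C)$ with $(2m+1)$-banded matrices. It is unchanged when corresponding rows of $B$ and $C$ are multiplied by a common denominator. Theorem 4.1 then applies with $k=m$. Note that $L$ is here the length of the resulting matrix elements, rather than that of the original data.

The determinant has applications outside smoothing.

**Corollary 6.2.** *The number of spanning trees and the number of perfect matchings of a simple planar graph with $n$ vertices can be calculated exactly in $\tilde O(n^{(\omega+1)/2})$ bit operations, and hence in $O(n^{1.69})$, with probability of error at most $1/n$.*

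*Proof.* By Kirchhoff's theorem, the first number is the determinant of the Laplacian matrix with one row and the corresponding column removed. By Kasteleyn's theorem [14], the second is the square root of the determinant of a signed adjacency matrix, whose signs are found from a plane embedding in order $n$ steps. Both matrices have planar graphs and length $O(\log n)$, so Theorem 4.1 applies with $k=O(n^{1/2})$. $\square$

The operation counts are compared in Table 1. For the determinant alone, Theorem 2.1 already gives $n^{2.372}$ in the last two rows. For a dense matrix, $Tr(B^{-1})$ can be obtained from the characteristic polynomial in order $n^{2.70}$ bit operations by the method of Kaltofen and Villard [13].

**Table 1.** Bit operations for the exact value of $Tr(B^{-1}C)$, with bounded elements and $\omega=2.372$, omitting logarithmic factors

| Structure | $k$ | Exact elimination | Theorem 4.1 |
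|---|---|---|---|
| $(2m+1)$-banded | $m$ | $m^{2.372}n$ | $m^{1.372}n$ |
| Planar graph | $n^{1/2}$ | $n^{2.186}$ | $n^{1.686}$ |
| Three-dimensional grid | $n^{2/3}$ | $n^{2.582}$ | $n^{1.915}$ |
| Dense | $n$ | $n^{3.372}$ | $n^{2.372}$ |

These bounds are asymptotic. The procedure has not been implemented, and no attempt has been made to reduce the logarithmic factors. We do not know whether the same bounds can be attained without randomization.
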